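\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lo}{\underline{\alpha}}
\newcommand{\hi}{\overline{\alpha}}

\begin{document}

\title{Memorization Capacity of Optimal Decision Trees\\ for Categorical Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decision trees that branch on arbitrary subsets of the values of a categorical feature are prone to overfitting. In this paper, we ask how many random labels an optimal tree of a given topology can fit without error when every feature has $\ell$ equally likely values. The topologies we consider have $2m$ leaves and all have VC dimension $\Theta(m\ell)$, but their capacities differ polynomially in $m$. We give a simple recursion on the topology that determines the capacity within a factor $O(\sqrt{\log\log m})$. Balanced trees memorize $\Theta(m\ell)$ labels, whereas the most imbalanced ones memorize only $(1+o(1))\sqrt{8m\ln m}\;\ell$. We also show that a decision list with $d$ tests has its threshold at $\ell^{1-1/F_{d+2}}$, where $F_{d+2}$ is a Fibonacci number.

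\medskip\noindent\textbf{Keywords:} Decision Trees $\cdot$ Categorical Features $\cdot$ Overfitting $\cdot$ Random Constraint Satisfaction
\end{abstract}

\section{Introduction}

Small decision trees are valued because a person can read them, and their size is commonly taken as a safeguard against overfitting. With categorical data this safeguard is weaker than it looks. A single node may test whether a feature lies in an arbitrary subset of its $\ell$ values, and such a test stores $\ell$ bits.

G\"unl\"uk, Kalagnanam, Li, Menickelly and Scheinberg \cite{odt} use integer programming to find the most accurate tree with such tests. The topology is an input to their model, and they compare several candidates, including a balanced and an imbalanced one with the same number of nodes. They report that subset tests on a feature with many values can overfit, and that more complex topologies need more data. This suggests the following question. \emph{If the labels are pure noise, up to what sample size does the integer program still return a tree with no training error, and how does this size depend on the topology?} We call this sample size the capacity of the topology. Below it, a perfect fit is no evidence of a pattern in the data.

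A count of parameters gives the same answer for every shape. A topology of the kind used in \cite{odt} has $2m$ leaves and $2m-1$ tests for some $m$. It therefore stores about $(2m-1)\ell$ bits, and its VC dimension is $\Theta(m\ell)$.

In this paper, we show that this count can overestimate the capacity by a factor of order $\sqrt{m/\log m}$. We determine the capacity of every such topology within a factor $O(\sqrt{\log\log m})$. Balanced trees reach the parameter count up to a constant factor. For the family that extends the imbalanced tree of \cite{odt}, we find the capacity asymptotically, including the constant: it is $\sqrt{8m\ln m}\;\ell$. Every power of $m$ between these two extremes also occurs.

The difference arises at the last test on a path, which cannot separate two samples that share the tested value. Such samples must be separated higher up. A node that sends only a small fraction of its samples to a last test has few subsets to choose from, and so it can separate few pairs. In an imbalanced tree most of the higher nodes are in this position.

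Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:setting} defines the model and states the two main theorems. We prove the upper bounds in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:lists} treats decision lists, which lie outside the family of \cite{odt} and behave differently.

\section{Related Work}\label{sec:related}

The number of random labels that a model can fit is a classical measure of its power. It was studied for perceptrons by Cover \cite{cover} and Gardner \cite{gardner}, and for multilayer networks by Mitchison and Durbin \cite{md}. It is also the basis of the experiments in \cite{zhang}. For trees on categorical features, the closest work we know is that of Leboeuf, LeBlanc and Marchand \cite{llm}, who bound the growth function and the VC dimension of a fixed tree structure. These are worst-case quantities. As we show in Section~\ref{sec:setting}, the VC dimension cannot give a bound better than $O(m\ell)$ for any of our topologies. We are not aware of earlier results on the capacity of trees with subset tests.

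Storing labels in tables indexed by random values is the retrieval problem in data structures. The constructions in \cite{bloomier,dp} return the sum modulo two of a few table entries. A balanced tree can compute such a sum, so a capacity that is linear in $\ell$ is to be expected. Our concern is its dependence on the shape.

We use several known ideas. The last test on a path is easy to optimize once the other tests are fixed \cite{cart,odt}, and we eliminate these tests before taking a union bound. We apply the union bound separately to each top part of the tree, in analogy with the level-by-level constraints in Derrida's generalized random energy model \cite{derrida}. Proposition~\ref{prop:remove} adapts Frieze's argument for the independence number of a random graph \cite{frieze}, which combines a second moment bound with concentration over groups of vertices. Proposition~\ref{prop:two} uses Hall's theorem as Tovey did for satisfiability \cite{tovey}. The list in Section~\ref{sec:lists} is built by Rivest's greedy rule \cite{rivest} and resembles the cascade of filters in \cite{bloomier}. Fibonacci exponents arise in a similar way in asymmetric load balancing \cite{voecking}.

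\section{Setting}\label{sec:setting}

A sample is a vector $(g_1,\dots,g_t,y)$ with features $g_j\in[\ell]=\{1,\dots,\ell\}$ and label $y\in\{-1,+1\}$. As in \cite{odt}, a \emph{topology} is a rooted binary tree in which the children of each decision node are either two leaves or two decision nodes. We call decision nodes of the first kind \emph{cherries} and those of the second kind \emph{upper nodes}, and we denote the two sets by $C$ and $U$. If $|C|=m$, then $|U|=m-1$. We write $p(w)$ for the parent of $w$, and $T=(L,R)$ if the root of $T$ is an upper node with subtrees $L$ and $R$.

The two leaves of a cherry have opposite labels. A decision tree assigns to each decision node $v$ a feature $j_v$ and a set $S_v\subseteq[\ell]$, which may be empty or full. A sample goes left at $v$ if $g_{j_v}\in S_v$. We say that $T$ \emph{fits} a dataset if some decision tree with topology $T$ classifies every sample correctly.

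For $t\ge2$ and $\ell\ge m$, the VC dimension of $T$ lies between $m\ell$ and $(2m-1)(\ell+\log_2t)$. The upper bound follows by counting trees. For the lower bound, take one sample for each $(g_1,g_2)\in[m]\times[\ell]$, route the $m$ values of $g_1$ to different cherries, and let each cherry test $g_2$.

We consider datasets of independent samples, each uniform on $[\ell]^t\times\{-1,+1\}$. The topology and $t$ are fixed and $\ell\to\infty$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one. A dataset has \emph{load} $\alpha$ if its size is Poisson with mean $\alpha\ell$. Define
\begin{align*}
\lo(T)&=\sup\{\alpha\ge0:\ \text{w.h.p.\ $T$ fits a dataset of load }\alpha\},\\
\hi(T)&=\inf\{\alpha\ge0:\ \text{w.h.p.\ $T$ does not fit a dataset of load }\alpha\}.
\end{align*}
Deleting samples preserves a fit. Hence $\lo\le\hi$, and both numbers are unchanged if we use exactly $\lfloor\alpha\ell\rfloor$ samples. The Poisson model is convenient because disjoint regions of the sample space are independent.

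The capacity is governed by a number $b(T)$. It is zero for a single cherry, and for $T=(L,R)$ it is
\begin{equation}\label{eq:b}
b(T)=\begin{cases}
b(L)+b(R)&\text{if neither subtree is a cherry,}\\[.1cm]
\sqrt{b(L)^2+\ln(e+b(L))}&\text{if $R$ is a cherry,}
\end{cases}
\end{equation}
and symmetrically if $L$ is a cherry. The depth 2 tree has $b=1$, and every topology with $m\ge2$ has $b\ge1$.

\begin{theorem}\label{thm:all}
There are absolute constants $a_1,a_2>0$ such that, for every topology $T$ with $m\ge2$ cherries and every $t\ge2m-1$,
\[
a_1\,b(T)\ \le\ \lo(T)\ \le\ \hi(T)\ \le\ \min\big\{4m,\ a_2\,b(T)\sqrt{\ln\ln 4m}\,\big\}.
\]
\end{theorem}

A balanced topology has $b=m/2$, and so both of its thresholds are $\Theta(m)$. At the other extreme is the \emph{spine} $P_m$, where $P_1$ is a cherry and $P_m=(P_{m-1},P_1)$. The topologies called depth 2, depth 2.5 and imbalanced in \cite{odt} are $P_2$, $P_3$ and $P_4$. It follows from \eqref{eq:b} that $b(P_m)=\Theta(\sqrt{m\ln m})$, and for spines we can be more precise.

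\begin{theorem}\label{thm:spine}
As $m\to\infty$, uniformly in $t\ge2m-1$, both $\lo(P_m)$ and $\hi(P_m)$ equal $(1+o(1))\sqrt{8m\ln m}$.
\end{theorem}

Joining $k$ copies of $P_n$, $n\ge2$, by any binary tree gives $m=kn$ and $b=\Theta(k\sqrt{n\ln n})$. Thresholds of size $m^{\gamma+o(1)}$ therefore occur for every $\gamma\in[1/2,1]$.

We will use McDiarmid's inequality \cite{mcd}. It states that if $X$ is a function of $k$ independent variables, and changing one of them changes $X$ by at most $a$, then $\Pr[X\ge\E X+s]$ and $\Pr[X\le \E X-s]$ are each at most $\exp(-2s^2/(ka^2))$.

\section{Upper Bounds via Flows}\label{sec:upper}

In this section, we first show that a tree which fits the data yields a flow satisfying certain entropy inequalities. We then bound the value of such a flow, for spines and for arbitrary topologies.

\subsection{The basic bound}

A cherry classifies its samples correctly only if no value of its feature occurs there with both labels. If the number of samples with a given value is Poisson with mean $\mu$, the probability that they do not carry both labels is $1-(1-e^{-\mu/2})^2=e^{-\psi(\mu)}$, where
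\[
\psi(\mu)=\frac\mu2-\ln(2-e^{-\mu/2}),\qquad \psi'(\mu)=\frac{e^{\mu/2}-1}{2e^{\mu/2}-1}.
\]
The function $\psi$ is convex with $\psi(0)=\psi'(0)=0$. For $0\le r<1/2$, the inverse of $\psi'$ at $r$ is $2\ln\frac{1-r}{1-2r}\le\frac{2r}{1-2r}$. Integrating this inverse from $0$ to $s<1/2$ gives $\sup_{\mu\ge0}(s\mu-\psi(\mu))\le s^2/(1-2s)$. With $s=1/\theta$ we obtain
\begin{equation}\label{eq:young}
\mu\ \le\ \theta\,\psi(\mu)+\frac1{\theta-2}\qquad\forall\,\mu\ge0,\ \forall\,\theta>2.
\end{equation}

A \emph{flow of value $\alpha$} is given by numbers $x_v\in[0,1]$ for $v\in U$. The root receives $\lambda=\alpha$, and an upper node that receives $\lambda_v$ passes $x_v\lambda_v$ to its left child and $(1-x_v)\lambda_v$ to its right child. A set $A\subseteq U$ is \emph{closed} if it contains all ancestors of its members. Let $C(A)$ be the set of cherries whose parent is in $A$, and let $H(x)=-x\ln x-(1-x)\ln(1-x)$. We call a flow \emph{affordable} if
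\begin{equation}\label{eq:afford}
\sum_{c\in C(A)}\psi(\lambda_c)\ \le\ \sum_{v\in A}H(x_v)\qquad\text{for every closed }A\subseteq U.
\end{equation}

\begin{prop}\label{prop:flow}
Let $m\ge2$. If no flow of value $\alpha$ is affordable, then $T$ fits a dataset of load $\alpha$ with probability $e^{-\Omega(\ell)}$.
\end{prop}
\begin{proof}
The largest violation in \eqref{eq:afford} is a continuous function of $x\in[0,1]^U$. Hence there is a $\delta>0$ such that every flow of value $\alpha$ violates one of the inequalities by at least $\delta$.

In a decision tree, the feature vectors that reach $v$ form a box $\prod_jQ_j(v)$, and we may assume that $S_v\subseteq Q_{j_v}(v)$. The \emph{profile} of the tree consists of the features of all decision nodes and the sizes $|S_v|$ for $v\in U$. There are at most $t^{2m-1}(\ell+1)^{m-1}$ profiles. A profile determines the side lengths of all boxes. It also determines a flow of value $\alpha$ by $x_v=|S_v|/|Q_{j_v}(v)|$, with $0/0=0$. The expected number of samples in the box of $v$ is $\lambda_v\ell$.

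Fix a profile, and a closed set $A$ whose inequality is violated by at least $\delta$. Choose the sets $S_v$ for $v\in A$ from the root downwards. As $\binom n{xn}\le e^{nH(x)}$ and each side length is at most $\ell$, there are at most $\exp(\ell\sum_{v\in A}H(x_v))$ choices. Each choice determines the boxes of the cherries in $C(A)$, and these boxes are disjoint.

Consider such a cherry $c$ with a nonempty box, and let $n=|Q_{j_c}(c)|\le\ell$. The probability that no value of $j_c$ occurs in the box with both labels is $\exp(-n\psi(\lambda_c\ell/n))$. This is at most $\exp(-\ell\psi(\lambda_c))$, because $\psi(\mu)/\mu$ is nondecreasing. The bound is trivial for an empty box. By independence and the union bound, some tree with this profile fits the data with probability at most $e^{-\delta\ell}$. Summing over the profiles completes the proof.
\end{proof}

It follows that any bound on the value of affordable flows is a bound on $\hi(T)$. To obtain such bounds, we combine the inequalities \eqref{eq:afford} using multipliers. Suppose that $\theta_v\ge0$ for $v\in U$, and that $\theta_v\le\theta_{p(v)}$ whenever $v$ is not the root. Each set $\{v:\theta_v>s\}$ is then closed, and integrating \eqref{eq:afford} over $s\ge0$ gives
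\begin{equation}\label{eq:mult}
\sum_{c\in C}\theta_{p(c)}\psi(\lambda_c)\ \le\ \sum_{v\in U}\theta_vH(x_v).
\end{equation}
For example, take all multipliers equal to $4$. By \eqref{eq:young}, every affordable flow satisfies
\begin{equation}\label{eq:4m}
\alpha=\sum_{c\in C}\lambda_c\ \le\ 4(m-1)\ln2+\frac m2\ \le\ 4m.
\end{equation}

\subsection{Spines}

For spines the right multipliers grow quadratically with the flow.

\begin{prop}\label{prop:spine}
Every affordable flow on $P_m$ has value at most $(1+o(1))\sqrt{8m\ln m}$.
\end{prop}
\begin{proof}
Let $r=\ln m$. We may assume that $r>4$ and $\alpha\ge r^2$. Define
\[
A=\{v\in U:\lambda_v\ge r^2\},\qquad \Sigma=\sum_{c\in C(A)}\lambda_{p(c)}\lambda_c .
\]
We have $H(x)=H(1-x)$ and $H(x)\le x\ln(e/x)\le rx+1/m$. Every $v\in A$ has a cherry child $c$, and therefore $\lambda_v^2H(x_v)\le r\lambda_v\lambda_c+\alpha^2/m$. Using \eqref{eq:mult} with $\theta_v=\lambda_v^2$ on $A$ and $\theta_v=0$ elsewhere, we get
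\[
\sum_{c\in C(A)}\lambda_{p(c)}^2\,\psi(\lambda_c)\ \le\ r\Sigma+\alpha^2 .
\]
Next, apply \eqref{eq:young} to $\mu=\lambda_c$ with $\theta=\lambda_{p(c)}/(2r)\ge r/2$, and multiply by $\lambda_{p(c)}$. Summing over $c\in C(A)$ gives
\[
\Sigma\ \le\ \frac{r\Sigma+\alpha^2}{2r}+\frac{2mr}{1-4/r},
\qquad\text{that is,}\qquad
\Sigma\ \le\ \frac{\alpha^2}r+\frac{4mr}{1-4/r}.
\]

Finally, if $v\in A$ has a cherry child $c$ and an upper child $w$, then $\lambda_v^2-\lambda_w^2\le2\lambda_v\lambda_c$. If it has two cherry children $c$ and $c'$, then $\lambda_v^2\le2\lambda_v(\lambda_c+\lambda_{c'})$. The set $A$ is an initial segment of the spine, and so these inequalities telescope to $\alpha^2-r^4\le2\Sigma$. We conclude that
\[
(1-2/r)\,\alpha^2\ \le\ r^4+\frac{8mr}{1-4/r},
\]
which proves the claim.
\end{proof}

\subsection{Arbitrary topologies}

Let $b_v$ be the value of \eqref{eq:b} for the subtree rooted at $v$, and write $b=b(T)$. For an upper node $v$ with children $v'$ and $v''$, let $\Delta_v=b_v-b_{v'}-b_{v''}$. These numbers are nonnegative and add up to $b$. In particular, $\sum_{w\in W}b_w\le b$ for every set $W$ of decision nodes in which no node is an ancestor of another. We also have
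\begin{equation}\label{eq:bsum}
\sum_{c\in C}\frac{\ln(e\,b_{p(c)})}{b_{p(c)}}\ \le\ 4b .
\end{equation}
To see this, we check that the cherry children of each upper node $v$ contribute at most $4\Delta_v$. If there are two of them, they contribute $2$ and $\Delta_v=1$. If there is one, let $v'$ be the other child. Then $\Delta_v=\ln(e+b_{v'})/(b_v+b_{v'})\ge\ln(e+b_{v'})/(2b_v)$. Moreover $b_v\le b_{v'}+1$, so $\ln(e\,b_v)\le2\ln(e+b_{v'})$, and the claim follows.

\begin{prop}\label{prop:general}
Let $m\ge2$ and $M=8+4\ln\ln4m$. Every affordable flow on $T$ has value at most $120\sqrt M\,b$.
\end{prop}
\begin{proof}
Let $K=20\sqrt M$, so that $K>56$. We may assume that $\alpha>Kb$. Let $A$ be the set of upper nodes $v$ such that $\lambda_w>Kb_w$ holds for $w=v$ and for every ancestor $w$ of $v$. This set is closed and contains the root, and $\lambda_v>K$ for $v\in A$.

Let $X$ be the set of nodes outside $A$ whose parent is in $A$. The flows at these nodes add up to $\alpha$. An upper node $w\in X$ has $\lambda_w\le Kb_w$ and $b_w\ge1$. Hence $X$ contains at most $b$ upper nodes, and together they carry at most $Kb$. The other members of $X$ form $C(A)$.

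For $z\ge K$ define
\[
f(z)=\ln(ez/K),\qquad \varphi(z)=\frac4z+\frac1{Mf(z)},\qquad \eta=\frac4K+\frac1M<\frac15 .
\]
On this range $f\ge1$, and $f(z)/z$ is nonincreasing. Consequently $\varphi$ is nonincreasing, $z\varphi(z)$ is nondecreasing, and $\varphi(z)\le\varphi(z)f(z)\le\eta$. We use the multipliers $\theta_v=\lambda_v\varphi(\lambda_v)$ on $A$ and zero elsewhere. By \eqref{eq:young} and \eqref{eq:mult},
\begin{equation}\label{eq:three}
\alpha\ \le\ Kb+\sum_{c\in C(A)}\frac1{\theta_{p(c)}-2}+\sum_{v\in A}\theta_vH(x_v).
\end{equation}

For $v\in A$ we have $\lambda_v>Kb_v$, and so
\[
\frac1{\theta_v-2}\ \le\ \frac{Mf(\lambda_v)}{\lambda_v}\ \le\ \frac MK\cdot\frac{\ln(e\,b_v)}{b_v}.
\]
By \eqref{eq:bsum}, the first sum in \eqref{eq:three} is at most $4Mb/K\le Kb$.

For the second sum we write
\[
\theta_vH(x_v)=\sum_{w\text{ child of }v}\varphi(\lambda_v)\,\lambda_w\ln\frac{\lambda_v}{\lambda_w},
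\]
where a term with $\lambda_w=0$ is zero. We treat children in $A$ and children in $X$ separately.

If $w\in A$, its term is at most $\lambda_w\int_{\lambda_w}^{\lambda_v}\varphi(z)\,dz/z$. The flow $\lambda_w$ is the sum of the flows at the nodes of $X$ below $w$. Along any path in $A$, the intervals of integration lie in $[K,\alpha]$ and have disjoint interiors. These terms therefore add up to at most
\[
\alpha\int_K^\alpha\varphi(z)\frac{dz}z\ \le\ \alpha\Big(\frac4K+\frac{\ln f(\alpha)}M\Big).
\]

If $w\in X$, we use the inequality $\lambda_w\ln(q/\lambda_w)\le q$ with $q=K/b_v$. Since $b_v<\lambda_v/K$, it gives
\[
\lambda_w\ln\frac{\lambda_v}{\lambda_w}\ \le\ \lambda_w\ln\frac{\lambda_vb_v}K+\frac K{b_v}\ \le\ 2\lambda_wf(\lambda_v)+\frac K{b_v}.
\]
By \eqref{eq:bsum} and the bound on the number of upper nodes in $X$, we have $\sum_{w\in X}1/b_{p(w)}\le5b$. These terms therefore add up to at most $2\eta\alpha+5\eta Kb\le2\eta\alpha+Kb$.

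Substituting into \eqref{eq:three}, we obtain
\[
\alpha\ \le\ 3Kb+\alpha\Big(\frac{12}K+\frac{2+\ln f(\alpha)}M\Big).
\]
By \eqref{eq:4m} we have $f(\alpha)\le\ln4m$, so each of the two fractions is at most $1/4$. Hence $\alpha\le6Kb$.
\end{proof}

Propositions~\ref{prop:flow}--\ref{prop:general} and inequality \eqref{eq:4m} prove the upper bounds in Theorems~\ref{thm:all} and~\ref{thm:spine}.

\section{Constructing Trees that Fit}\label{sec:lower}

For the lower bounds we give each decision node its own feature, fixed in advance, and choose only the sets $S_v$. Let $\kappa(T)$ be the supremum of the loads that such trees fit w.h.p. Then $\kappa(T)\le\lo(T)$ for $t\ge2m-1$. In particular, $\kappa(T)\le4m$ for $m\ge2$.

We will use two simple facts. First, let $\alpha<\kappa(T)$, and fix any list of at most $\alpha\ell/2$ positive and at most $\alpha\ell/2$ negative labels. If these labels are given independent uniform features, then $T$ fits them w.h.p., uniformly over the list. This is because a dataset of slightly larger load contains that many samples of each label w.h.p. Second,
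\begin{equation}\label{eq:add}
\kappa\big((L,R)\big)\ \ge\ \kappa(L)+\kappa(R).
\end{equation}
Indeed, a fixed set at the root divides the load in any desired proportion, up to $o(1)$, and leaves the other features uniform.

\subsection{The depth 2 tree}

\begin{prop}\label{prop:two}
We have $\kappa(P_2)\ge1/(8e)>1/22$.
\end{prop}
\begin{proof}
Let $8e\alpha<1$ and consider $N\le\alpha\ell$ samples. For each of the three decision nodes $v$ and each value of its feature, there is one bit which says whether that value lies in $S_v$. Each sample is associated with three of these bits.

Fix $k$ samples and reveal their $3k$ bits' positions one at a time. Each position repeats an earlier one with conditional probability at most $k/\ell$. If the samples are associated with fewer than $2k$ distinct bits, then there are at least $k+1$ repeats. The probability that this happens for some nonempty set of samples is at most
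\[
\sum_{k\ge1}\Big(\frac{e\alpha\ell}k\Big)^k2^{3k}\Big(\frac k\ell\Big)^{k+1}=\frac1\ell\sum_{k\ge1}k(8e\alpha)^k=o(1).
\]
By Hall's theorem, w.h.p.\ we can give each sample two of its three bits so that no bit is given twice.

A sample that owns its root bit and one cherry bit is routed to that cherry, and the cherry bit is set to produce its label. A sample that owns both cherry bits has both set to produce its label. In either case the sample is classified correctly, whatever the third bit is.
\end{proof}

Every topology with $m\ge2$ contains a copy of $P_2$, and so it has $\kappa>1/22$ by \eqref{eq:add}.

\subsection{Diverting samples to a cherry}

Consider an upper node with a cherry child. We call the values of the feature at the upper node \emph{rows}, and those of the feature at the cherry \emph{columns}. A column is \emph{mixed} for a set $S$ of rows if it contains samples of both labels from rows in $S$. The set $S$ is \emph{clean} if no column is mixed for it. The cherry can classify all samples of a clean set correctly.

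We say that $\beta$ is \emph{removable} at load $\alpha$ if w.h.p.\ some clean set of rows contains at least $\beta\ell/2$ samples of each label.

\begin{prop}\label{prop:remove}
(i) For every $\alpha>0$, the amount $\frac12\alpha e^{-2\alpha}$ is removable at load $\alpha$.

(ii) For every $\varepsilon\in(0,1)$ and all sufficiently large $\alpha$, the amount $(8-\varepsilon)\ln\alpha/\alpha$ is removable at load $\alpha$.
\end{prop}
\begin{proof}
(i) Call a sample isolated if it is alone in its row and in its column. The rows of the isolated samples form a clean set. Condition on the total number of samples, which is $(1+o(1))\alpha\ell$ w.h.p. The expected number of isolated samples with a given label is then $(1+o(1))\alpha e^{-2\alpha}\ell/2$. Changing one sample changes this number by at most $5$, and McDiarmid's inequality gives the claim.

(ii) Choose $\delta\in(0,1)$ with $8(1-\delta)^3>8-\varepsilon$, and let
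\[
D=\Big\lceil\frac{\alpha^2}{8(1-\delta)\ln\alpha}\Big\rceil,\qquad k=\Big\lfloor\frac\ell D\Big\rfloor,\qquad \mu=\frac{\alpha k}\ell\le\frac\alpha D\le\frac{8(1-\delta)\ln\alpha}\alpha .
\]
We take $\alpha$ large enough that $\mu\le1/2$. Fix $k$ disjoint groups of $D$ rows. A \emph{transversal} consists of one row from each group. Let $Z$ be the number of clean transversals. A given column is mixed for a given transversal with probability $q=(1-e^{-\mu/2})^2\le\mu^2/4$.

Consider two transversals with $i$ rows in common. If a column is mixed for both, then either it is mixed for the common rows, or it has at least three samples in the union of the two transversals. These events have probabilities at most $(i/k)\mu^2/4$ and $(2\mu)^3/6$, respectively. Since $(1-q)^{-2}\le1+\mu^2$, the probability that the column is mixed for neither transversal is at most
\[
1-2q+\frac{i\mu^2}{4k}+\frac{4\mu^3}3\ \le\ (1-q)^2\exp\Big(\frac{i\mu^2}{4k}+2\mu^3\Big).
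\]
The $\ell$ columns are independent. We also have
\[
\frac{\ell\mu^2}{4k}=\frac{\alpha\mu}4\le2(1-\delta)\ln\alpha,\qquad \ell\mu^3=k\alpha\mu^2\le\frac{k\alpha^3}{D^2}.
\]
For two independent uniformly random transversals, $i$ is binomial with parameters $k$ and $1/D$. Therefore
\[
\frac{\E Z^2}{(\E Z)^2}\ \le\ e^{2k\alpha^3/D^2}\Big(1+\frac{\alpha^{2-2\delta}}D\Big)^k\ \le\ e^{\gamma k},
\qquad\text{where }\ \gamma=\frac{2\alpha^3}{D^2}+\frac{\alpha^{2-2\delta}}D .
\]
By the Cauchy--Schwarz inequality, $\Pr[Z>0]\ge e^{-\gamma k}$. As $\gamma\to0$ when $\alpha\to\infty$, we may assume that $\gamma\le\delta^2/2$.

Let $Y$ be the largest size of a clean set with at most one row in each group and no other rows. It is a function of the samples in the $k$ groups, which are independent, and changing one group changes $Y$ by at most one. McDiarmid's inequality gives
\[
e^{-\gamma k}\ \le\ \Pr[Y=k]\ \le\ \exp\big(-2(k-\E Y)^2/k\big),
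\]
so that $\E Y\ge(1-\delta/2)k$. A second application shows that $Y\ge(1-\delta)k$ w.h.p. Hence w.h.p.\ there is a clean set of exactly $k'=\lceil(1-\delta)k\rceil$ rows.

It remains to count the samples in this set. In a fixed set of $k'$ rows, the number of samples with a given label is Poisson with mean $\alpha k'/2$. By Chernoff's bound, it is below $(1-\delta)\alpha k'/2$ with probability at most $\exp(-\delta^2\alpha k'/4)$. The number of such sets is at most $(e\ell/k')^{k'}=\exp(O(k'\ln\alpha))$. For large $\alpha$, therefore, w.h.p.\ every set of $k'$ rows contains at least $(1-\delta)^2\alpha k/2$ samples of each label. Thus every $\beta<(1-\delta)^2\alpha/D$ is removable. By the choice of $\delta$, this includes $(8-\varepsilon)\ln\alpha/\alpha$ when $\alpha$ is large.
\end{proof}

\subsection{Assembling the tree}

We next translate Proposition~\ref{prop:remove} into a recursion for $\kappa$.

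\begin{prop}\label{prop:step}
There is an absolute constant $a_0>0$ with the following property. If $T=(L,P_1)$, where $L$ is not a cherry, and $z=\kappa(L)$, then
\begin{equation}\label{eq:step}
\kappa(T)^2\ \ge\ z^2+a_0\ln(e+z).
\end{equation}
Moreover, for every $\varepsilon\in(0,1]$ there is a $z_0(\varepsilon)$ such that $z\ge z_0(\varepsilon)$ implies
\begin{equation}\label{eq:sharpstep}
\kappa(T)^2\ \ge\ z^2+(16-\varepsilon)\ln z .
\end{equation}
\end{prop}
\begin{proof}
We first show that $\kappa(T)\ge\alpha$ whenever some $\beta>\alpha-z$ is removable at load $\alpha$. Reveal the labels and the features of the root and of its cherry, and send a clean set as in the definition of removability to the cherry. W.h.p.\ at most $(\alpha-\beta+o(1))\ell/2$ samples of each label remain. The features used by $L$ have not been revealed and are still independent and uniform. Since $\alpha-\beta<z$, the subtree $L$ fits the remaining samples w.h.p.

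Now take $\alpha=z+(8-\varepsilon/2)\ln z/z$. For large $z$, the amount $(8-\varepsilon/4)\ln\alpha/\alpha$ is removable and exceeds $\alpha-z$. Hence $\kappa(T)\ge\alpha$, and squaring gives \eqref{eq:sharpstep}.

Fix $z_0=\max\{e,z_0(1)\}$. Then \eqref{eq:sharpstep} gives \eqref{eq:step} for $z\ge z_0$, with a suitable $a_0$. Otherwise $1/22<z<z_0$. Let $\beta_0\in(0,1)$ be the minimum of $\frac12\alpha e^{-2\alpha}$ over $\alpha\in[1/22,z_0+1]$. Proposition~\ref{prop:remove}(i) then gives $\kappa(T)\ge z+\beta_0/2$, and \eqref{eq:step} follows after decreasing $a_0$ if necessary.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:all}]
Choose $a_1\in(0,1/22]$ such that $a_1^2(1+\ln(1/a_1))\le a_0$. For every $s\ge0$ we have
\[
\ln(e+s)\ \le\ \ln(e+a_1s)+\ln(1/a_1)\ \le\ (1+\ln(1/a_1))\ln(e+a_1s).
\]
We prove $\kappa(T)\ge a_1b(T)$ by induction on $m$. The case $T=P_2$ is Proposition~\ref{prop:two}. If neither subtree of the root is a cherry, the claim follows from \eqref{eq:add}. If $T=(L,P_1)$ and $L$ is not a cherry, let $s=b(L)$. Then \eqref{eq:step} gives
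\[
\kappa(T)^2\ \ge\ a_1^2s^2+a_0\ln(e+a_1s)\ \ge\ a_1^2\big(s^2+\ln(e+s)\big)=a_1^2\,b(T)^2 .
\]
The case $T=(P_1,R)$ is symmetric.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:spine}]
By \eqref{eq:step}, we have $\kappa(P_n)^2\ge a_0(n-2)$. Hence $\ln\kappa(P_n)\ge\frac12\ln n-O(1)$, and \eqref{eq:sharpstep} applies to $L=P_n$ for all large $n$. Summing it over $n<m$ gives
\[
\kappa(P_m)^2\ \ge\ \Big(8-\frac\varepsilon2-o(1)\Big)\,m\ln m
\]
for every $\varepsilon\in(0,1]$.
\end{proof}

\section{Decision Lists}\label{sec:lists}

The topologies considered so far have no decision node with exactly one leaf child. If such nodes are allowed, the capacity need not be linear in $\ell$, however many tests the tree has.

A \emph{decision list} of length $d$ has features $j_1,\dots,j_d$, sets $S_1,\dots,S_d$ and labels $y_1,\dots,y_{d+1}$. A sample \emph{exits} with label $y_k$ at the first node $k$ for which $g_{j_k}\in S_k$, and it receives $y_{d+1}$ if there is no such node. Let $F_1=F_2=1$ and $F_{k+2}=F_{k+1}+F_k$.

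\begin{theorem}\label{thm:list}
Fix $t\ge d\ge1$, let $N_d=\ell^{1-1/F_{d+2}}$, and consider $N$ independent uniform samples. If $N/N_d\to0$, then w.h.p.\ some decision list of length $d$ fits them. If $N/N_d\to\infty$, then w.h.p.\ none does.
\end{theorem}
\begin{proof}
Write $\rho=N/\ell$. For the first claim, use distinct features and alternating labels. Let $S_k$ consist of the values that are not taken by any sample of label $-y_k$ reaching node $k$. No sample then exits with a wrong label at nodes $1,\dots,d$.

Let $n_k$ be the number of samples of label $y_k$ that pass node $k$, and put $n_{-1}=n_0=N$. At most $n_{k-2}$ samples of label $y_k$ and at most $n_{k-1}$ samples of label $-y_k$ reach node $k$. The feature $j_k$ is independent of the earlier steps, so the conditional expectation of $n_k$ is at most $n_{k-2}n_{k-1}/\ell$. By Markov's inequality and induction, $n_k/(\ell\rho^{F_{k+2}})$ is bounded in probability. Since $\ell\rho^{F_{d+2}}\to0$, we have $n_d=0$ w.h.p. All samples that pass node $d$ then have label $y_{d+1}$.

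For the second claim we may assume that $\rho\le1$, by deleting samples. There is a constant number of choices for the features and labels of the list, so it suffices to rule out one fixed choice.

We define \emph{patterns} $W_k(y)$ for $0\le k\le d$ and $y=\pm1$. These are rooted trees whose vertices are marked by labels and whose edges are marked by features. The pattern $W_0(y)$ is a single vertex marked $y$. For $k\ge1$, let $W_k(-y_k)=W_{k-1}(-y_k)$. To obtain $W_k(y_k)$, start with $W_{k-1}(y_k)$ and attach a disjoint copy of $W_{k-1}(-y_k)$ to its root, joining the two roots by an edge marked $j_k$. By induction, the larger of the two patterns with index $k$ has at most $F_{k+2}$ vertices, and the smaller has at most $F_{k+1}$.

An \emph{occurrence} of a pattern is an injective map from its vertices to samples that respects the labels, such that adjacent samples agree in the feature marking their edge. In a list that fits the data, the root of an occurrence of $W_k(y)$ passes nodes $1,\dots,k$. This follows by induction on $k$. A sample of label $-y_k$ cannot exit at node $k$, and so neither can a sample that agrees with it in feature $j_k$, provided the former reaches that node. An occurrence of $W=W_d(-y_{d+1})$ therefore rules out a fit.

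Let $W$ have $w\le F_{d+2}$ vertices. The equalities along the edges of a tree hold independently, each with probability $1/\ell$. Thus the expected number of occurrences is $\Theta(N^w\ell^{1-w})=\Theta(\ell\rho^w)$. Two injective maps with disjoint images give independent events. If their images share $i\ge1$ samples, then the union of the two trees is connected and has $2w-i$ vertices. By considering a spanning tree, we see that both maps are occurrences with probability at most $\ell^{1+i-2w}$. There are $O(N^{2w-i})$ such pairs of maps. The ratio of the variance to the squared mean is therefore
\[
O\Big(\sum_{i=1}^w\frac1{\ell\rho^i}\Big)=O\Big(\frac1{\ell\rho^{F_{d+2}}}\Big)=o(1).
\]
By Chebyshev's inequality, $W$ occurs w.h.p.
\end{proof}

For $d=1,2,3,4$ the exponents are $1/2$, $2/3$, $4/5$ and $7/8$. In contrast, the three tests of $P_2$ already memorize a number of labels that is linear in $\ell$.

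\section{Concluding remarks}

We have shown that the number of random labels an optimal categorical decision tree can memorize depends on the shape of the tree. Among topologies with the same number of nodes and the same order of VC dimension, it can be of order $\sqrt{m\ln m}\;\ell$ or of order $m\ell$. The recursion \eqref{eq:b} gives it for every topology within a factor $O(\sqrt{\log\log m})$.

The results have two limitations. First, they are asymptotic and assume independent uniform features. Our constants do not separate the two topologies with seven decision nodes that are compared in \cite{odt}. Second, they concern exact fits. Any topology can divide the load equally among its cherries. The errors in a column are at most the product of its two label counts, so the expected training error is then at most $\alpha/(4m)+o(1)$. A spine therefore fits most labels well beyond the point where it stops fitting all of them.

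Some questions remain open. We do not know whether the factor $\sqrt{\ln\ln4m}$ in Theorem~\ref{thm:all} is necessary. The inequalities \eqref{eq:afford} allow a node to spend its choice of subset on cherries far below it, whereas our construction serves each cherry from its parent alone. It would be interesting to know whether the largest affordable flow gives the capacity within a constant factor for every topology. It also remains to determine the leading constant for balanced trees.

\end{document}
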